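\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{\LARGE \bf The $L^p$--$L^q$ cost of tracking non-admissible curves for regular nonholonomic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A smooth bracket-generating driftless system is required to follow a curve with $L^p$ error at most $\rho$. Under a constant rank assumption, we find the exact order $\rho^{-\sigma}$ of the least $L^q$ norm of the control, for every non-constant $C^1$ curve and all $1\le p<\infty$, $1\le q\le\infty$. The exponent is computed by a recursion over formal Lie brackets and depends on $p,q$ only through $p(1-1/q)$. It can pass through arbitrarily many regimes as this parameter varies. In general, it is not determined by the position of the velocity in the Lie flags of the system and of its derived systems. The optimal order is attained by nested oscillations of several different amplitudes. These controls also give a sampled feedback that stabilizes a neighborhood of any curve with a given speed bound in a compact convex set. Its worst-case effort has the optimal order if the first derived distributions have constant rank.
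\end{abstract}

\section{INTRODUCTION}
Consider the control system
\begin{equation}\label{Sigma}
\dot x=\sum_{i=1}^m u_if_i(x),\quad x\in\Omega\subseteq\mathbb R^n,\quad u\in\mathbb R^m,\quad m<n,
\end{equation}
where $\Omega$ is a domain and the fields $f_i\in C^\infty(\Omega;\mathbb R^n)$, together with their iterated Lie brackets, span $\mathbb R^n$ at each point. Any curve in $\Omega$ can then be approximated by trajectories. Highly oscillatory open-loop controls for this purpose were constructed in~\cite{Liu97}, and dynamic feedback laws based on transverse functions in~\cite{MS03}. Grushkovskaya and Zuyev~\cite{GZ19} stabilized a prescribed Euclidean neighborhood of a non-admissible curve by a sampled trigonometric feedback, assuming that first-order brackets suffice. They left general controllability conditions for further study. For an equilibrium, their design has since been extended to any degree of nonholonomy~\cite{GZ24,GHZ26}.

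For a non-admissible curve, the controls must grow as the error decreases. The unavoidable growth is the subject of the theory of motion planning complexity. Jean~\cite{Jean01,Jean03} obtained its order from the ball--box theorem~\cite{NSW85,Bel96}. Exact constants are known for several classes of distributions~\cite{GaZa06,BG13}, and systems with drift are treated in~\cite{JP15,MP25}. These works require the trajectory to stay in a tube or to interpolate the curve. Tracking performance, however, is commonly measured by integrals of the error and of the control. The closest work in that direction known to us is~\cite{GS09}, which estimates the growth of the $L^2$ norms of minimizing controls for a quadratic state cost. An integral criterion allows rare large excursions, so the controller may choose how far to leave the curve, and may choose differently for different parts of one Lie bracket.

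We solve this problem, up to constant factors and under constant rank assumptions, for an $L^p$ error with $1\le p<\infty$ and an $L^q$ effort with $1\le q\le\infty$. We attach an exponent to each formal bracket and prove that the resulting filtration gives the cost of every non-constant $C^1$ curve (Theorem~\ref{main}). The exponent depends only on the degree of the bracket when $a=p(1-1/q)\le1$, and only on its depth when $a$ is large. In between, it depends on the shape of the bracket, and the classical flags do not determine the answer (Section~\ref{sec_free}). The main difficulty is the lower bound in this range, which must cover controls that mix excursions of all sizes. We also construct a feedback of the type used in~\cite{GZ19} under the bracket-generating condition alone. It is optimal in order in the worst case when the first derived distributions have constant rank (Theorem~\ref{feedback}).

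The exponents and the problem are defined below. Section~2 describes the controls and states the results, and Section~3 contains examples. The proofs are collected in the Appendix.

\subsection{Notations and definitions}
The Euclidean norm is denoted by $|\cdot|$, and the flow of a field $f$ by $e^{tf}$. For an interval $I$, we put $\|v\|_{p,I}=\big(|I|^{-1}\int_I|v|^pdt\big)^{1/p}$, with the essential supremum for $p=\infty$. We write $A\lesssim B$ or $A=O(B)$ if $|A|\le KB$ with $K$ independent of the small parameters and of the control.

A \emph{formal bracket} is a letter $i\in\{1,\dots,m\}$ or a pair $b=[b',b'']$ of formal brackets. It defines a vector field by $f_{[b',b'']}=[f_{b'},f_{b''}]$. Its \emph{degree} $d(b)$ is the number of its letters. Its \emph{depth} is given by
$$
\ell(i)=0,\qquad \ell([b',b''])=1+\max\{\ell(b'),\ell(b'')\}.
$$
Put $d_j(b)=1$ if $\ell(b)\le j$, and $d_j(b)=d_j(b')+d_j(b'')$ otherwise, so that $d_0=d$. The spaces
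$$
\Delta_j(x)={\rm span}\{f_b(x):\ell(b)\le j\},\qquad \Delta_j^i(x)={\rm span}\{f_b(x):d_j(b)\le i\}
$$
form the derived flag of~\eqref{Sigma} and the Lie flag of its $j$th derived system.

Closed-loop solutions and their stability are understood as in~\cite{GZ19}. For $\varepsilon>0$, let $t_i=i\varepsilon$ and $I_i=[t_i,t_{i+1})$.
\begin{definition}
A $\pi_\varepsilon$-solution for a feedback $h$ and a curve $\gamma$ is a solution of~\eqref{Sigma} with $u(t)=h(t,x(t_i),\gamma(t_i))$ on each $I_i$. A family of sets $\{\mathcal S_t\}_{t\ge0}$ is exponentially stable if, for some $\lambda>0$, every $\pi_\varepsilon$-solution starting sufficiently close to $\mathcal S_0$ satisfies ${\rm dist}(x(t),\mathcal S_t)=O(e^{-\lambda t})$.
\end{definition}

\subsection{Exponents of Lie brackets}
Fix $1\le p<\infty$ and $1\le q\le\infty$, and put
$$
a=p\Big(1-\frac1q\Big),\qquad J=\max\{\lceil a\rceil-1,0\},\qquad \tau_j=\frac1{a+1-j}\quad(0\le j\le J).
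$$
Thus $J\le a\le J+1$, $\tau_{j-1}<\tau_j\le2\tau_{j-1}$, and $\frac12\le\tau_J\le1$.

\begin{definition}
Let $\mu_0(b)=\tau_0d(b)$ and, for $1\le j\le J$,
\begin{equation}\label{mu}
\mu_j(b)=\begin{cases}\tau_j,&\ell(b)\le j,\\
\min\{\mu_{j-1}(b),\ \mu_j(b')+\mu_j(b'')\},&\ell(b)>j,\ b=[b',b''].\end{cases}
\end{equation}
The weight and the exponent of $b$ are
$$
\mu(b)=\mu_{\min\{\ell(b),J\}}(b),\qquad \sigma(b)=a+1-\frac1{\mu(b)}.
$$
For $s\ge0$, we put $G_s(x)={\rm span}\{f_b(x):\sigma(b)\le s\}$.
\end{definition}

To interpret~\eqref{mu}, charge $R^a$ per unit of length travelled at distance $R$ from the starting point. With a small budget $C$, oscillations of size $C^{\tau_j}$ produce a displacement $C^{\tau_j}$ along any bracket of depth at most $j$. A deeper bracket is produced either as a commutator of its two factors at this scale, or as a whole by larger excursions. The better choice gives the displacement $C^{\mu_j(b)}$.

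We have $\sigma(b)=\ell(b)$ if $\ell(b)\le J$. Lemma~\ref{lem_comb} in the Appendix shows that $J<\sigma(b)<a+1$ otherwise, and that only finitely many brackets satisfy $\sigma(b)\le s$ when $s<a+1$. In particular, $G_j=\Delta_j$ for $j=0,\dots,J$, and only finitely many different $G_s$ occur over a compact subset of $\Omega$.

\subsection{Problem statement}
For a curve $\gamma:[0,T]\to\Omega$ and $\rho>0$, define the tracking cost
$$
E(\gamma,\rho)=\inf\big\{\|u\|_{q,[0,T]}:\ (x,u)\text{ solves~\eqref{Sigma}},\ \|x-\gamma\|_{p,[0,T]}\le\rho\big\}.
$$
\begin{problem}
Find the order of $E(\gamma,\rho)$ as $\rho\to0$. Construct a feedback $h(t,x,\gamma)$ that stabilizes a neighborhood of the reference curve and whose effort has the best possible order over all curves with a given speed bound.
\end{problem}
The initial state is free in this definition. The upper bounds below also hold with $x(0)=\gamma(0)$.

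\section{MAIN RESULTS}
\subsection{Control design}\label{sec_design}
Fix a finite set $S$ of brackets, and let $\mathcal F(x)$ be the matrix with columns $f_b(x)$, $b\in S$. Given $\varepsilon\in(0,1)$ and $\theta=(\theta_b)_{b\in S}$ of size $O(\varepsilon)$, we construct a control on $[0,\varepsilon]$ that moves the state by approximately $\mathcal F(x)\theta$.

Choose an integer $N$ with $\tau_0(N-J)\ge2\max\{1,\mu(b)\}$ for all $b\in S$. There are numbers $\alpha_1,\beta_1,\dots,\alpha_M,\beta_M$, depending only on $N$, such that
\begin{multline}\label{prod}
e^{\beta_Ms_2Y}\circ e^{\alpha_Ms_1X}\circ\dots\circ e^{\beta_1s_2Y}\circ e^{\alpha_1s_1X}(x)\\
=e^{s_1s_2[X,Y]}(x)+O\big((|s_1|+|s_2|)^N\big)
\end{multline}
for any smooth fields $X,Y$, locally uniformly in $x$. Such formulas are classical in motion planning~\cite{LS93}; a justification is recalled in the Appendix.

A \emph{move} $(i,\vartheta,R)$ is the instruction to apply $e^{\vartheta f_i}$, together with a label $R>0$. The label records the size of the excursion to which the move belongs. A \emph{program} is a finite sequence of moves.

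\emph{Oscillations of one size.} The program $\mathcal O(b,\vartheta,R)$ imitates $e^{\vartheta f_b}$ for $|\vartheta|\lesssim R$. If $b$ is a letter, it is the move $(b,\vartheta,R)$. If $b=[b',b'']$, it consists of $k=\lceil1/R\rceil$ repetitions of~\eqref{prod} with
$$
X=f_{b'},\quad Y=f_{b''},\quad s_1=R,\quad s_2=\vartheta/(kR),
$$
where the factors are replaced by $\mathcal O(b',\cdot,R)$ and $\mathcal O(b'',\cdot,R)$.

\emph{Oscillations of several sizes.} For a budget $C\in(0,1)$, the program $\mathcal P_j(b,\vartheta,C)$ imitates $e^{\vartheta f_b}$ for $|\vartheta|\lesssim C^{\mu_j(b)}$. It follows the recursion~\eqref{mu}:
\begin{enumerate}
\item If $\ell(b)\le j$, it is $\mathcal O(b,\vartheta,C^{\tau_j})$.
\item If $\ell(b)>j\ge1$ and $\mu_j(b)=\mu_{j-1}(b)$, it is $\mathcal P_{j-1}(b,\vartheta,C)$.
\item Otherwise, it is one copy of~\eqref{prod} with $X=f_{b'}$, $Y=f_{b''}$, $s_1=C^{\mu_j(b')}$, $s_2=\vartheta/s_1$, where the factors are replaced by $\mathcal P_j(b',\cdot,C)$ and $\mathcal P_j(b'',\cdot,C)$.
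\end{enumerate}

\emph{Timing.} Concatenate the programs $\mathcal P_{\min\{\ell(b),J\}}(b,\theta_b,\varepsilon^{1/\mu(b)})$, $b\in S$. Let $(i_k,\vartheta_k,R_k)$ be the resulting moves, and put
\begin{equation}\label{U}
U=\frac1\varepsilon\sum_k|\vartheta_k|\Big(\frac{R_k}\varepsilon\Big)^a.
\end{equation}
The $k$th move is executed by applying
\begin{equation}\label{cont}
u_{i_k}={\rm sign}(\vartheta_k)\,U\Big(\frac{R_k}\varepsilon\Big)^{p/q}\quad\text{for the time}\quad T_k=\frac{|\vartheta_k|}{U}\Big(\frac{R_k}\varepsilon\Big)^{-p/q},
\end{equation}
with all other inputs equal to zero. Since $p-p/q=a$,
\begin{equation}\label{time}
\sum_kT_k(R_k/\varepsilon)^p=\varepsilon.
\end{equation}
All labels are at least $\varepsilon$, so the moves fit into $[0,\varepsilon]$. We put $u=0$ for the remaining time, and $u\equiv0$ if $U=0$. This piecewise constant control is denoted by $u^{\varepsilon,\theta}$.

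\begin{proposition}\label{step}
Let $\sigma(b)\le s$ for all $b\in S$, let $Q'\subset\Omega$ be compact, and let $K_0>0$. There are $K>0$ and $\kappa\in(0,1]$ such that, for all small $\varepsilon$, $|\theta|\le K_0\varepsilon$, and $x^0\in Q'$, the solution of~\eqref{Sigma} with $x(0)=x^0$ and $u=u^{\varepsilon,\theta}$ exists on $I=[0,\varepsilon]$ and satisfies
\begin{gather*}
|x(\varepsilon)-x^0-\mathcal F(x^0)\theta|\le K\varepsilon^2,\qquad \|u\|_{q,I}\le K\varepsilon^{-s},\\
\|x-x^0\|_{p,I}\le K\varepsilon,\qquad \|x-x^0\|_{\infty,I}\le K\varepsilon^\kappa.
\end{gather*}
\end{proposition}

\subsection{Optimality and stability analysis}
Our main theorem shows that no control improves on these orders.
\begin{theorem}\label{main}
Let $1\le p<\infty$, $1\le q\le\infty$, and let $\gamma\in C^1([0,T];\Omega)$ be non-constant. Assume that each $G_s$ has constant dimension in a neighborhood of $\gamma([0,T])$, and put
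$$
\sigma_\gamma=\min\{s\ge0:\ \dot\gamma(t)\in G_s(\gamma(t))\text{ for all }t\in[0,T]\}.
$$
Then there are $c,K>0$ such that, for all sufficiently small $\rho>0$,
$$
c\rho^{-\sigma_\gamma}\le E(\gamma,\rho)\le K\rho^{-\sigma_\gamma}.
$$
\end{theorem}
The rank assumption holds near each point of an open dense subset of $\Omega$. It holds everywhere for left-invariant systems on Lie groups.

For the feedback problem, let $Q\subset\Omega$ be a compact convex set with non-empty interior, and let $\nu>0$ be a bound on the speed of the reference. Put
$$
\sigma_Q=\min\{s:\ G_s(x)=\mathbb R^n\text{ for all }x\in Q\},\qquad S=\{b:\sigma(b)\le\sigma_Q\}.
$$
Let $\mathcal F^+$ be the pseudoinverse of $\mathcal F$, and let ${\rm sat}$ be the nearest-point projection onto the ball $\{|e|\le3\nu\varepsilon\}$. Define
\begin{equation}\label{h}
h(t,x,\gamma)=u^{\varepsilon,\theta}(t\ {\rm mod}\ \varepsilon),\qquad \theta=\mathcal F^+(x)\,{\rm sat}(\gamma-x).
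\end{equation}

\begin{theorem}\label{feedback}
{\rm (a)} There are $\delta,K,\kappa,\hat\varepsilon>0$ with the following property. For any $\varepsilon\in(0,\hat\varepsilon)$, any $\nu$-Lipschitz curve $\gamma:[0,\infty)\to Q$, and $|x(0)-\gamma(0)|\le\delta$, the $\pi_\varepsilon$-solution for the feedback~\eqref{h} satisfies
\begin{align*}
|x(t)-\gamma(t)|&\le\max\{|x(0)-\gamma(0)|-\nu t,0\}+K\varepsilon^\kappa&&\text{for all }t\ge0,\\
\|u\|_{q,I_i}&\le K\varepsilon^{-\sigma_Q}&&\text{for all }i,\\
\|x-\gamma\|_{p,I_i}&\le K\varepsilon&&\text{if }\nu t_i\ge|x(0)-\gamma(0)|.
\end{align*}
In particular, the family of balls of radius $K\varepsilon^\kappa$ centered at $\gamma(t)$ is exponentially stable.

{\rm (b)} Assume that $\Delta_0,\dots,\Delta_J$ have constant dimensions near $Q$, and let $T>0$. There is $c>0$ such that, for each small $\rho$, some $\nu$-Lipschitz curve $\gamma:[0,T]\to Q$ satisfies $E(\gamma,\rho)\ge c\rho^{-\sigma_Q}$.
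\end{theorem}
With $\varepsilon=\rho/K$, part~(a) matches the bound in~(b), although that bound also applies to controllers that know the whole curve in advance. Part~(b) allows the degree of nonholonomy to vary in $Q$. For example, it covers the standard car with trailers at its singular configurations, since the derived flag of that system has constant ranks~\cite{MZ01}.

\section{EXAMPLES}
For $1<a\le2$, formula~\eqref{mu} has a simple reading. Cut $b$ into disjoint sub-brackets, called blocks, that together contain all its letters. Charge $\tau_1=1/a$ for a block of degree $1$ or $2$, and $d\tau_0=d/(a+1)$ for a block of degree $d\ge3$. Then $\mu_1(b)$ is the least total charge:
\begin{equation}\label{blocks}
\mu_1(b)=\min\big\{d(b)\tau_0+n_1(\tau_1-\tau_0)-n_2(2\tau_0-\tau_1)\big\},
\end{equation}
where $n_1$ and $n_2$ count the blocks of degrees $1$ and $2$.

\subsection{Unicycle and rear-wheel driving car}
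Brackets of degrees $2$ and $3$ have the exponents
$$
\min\Big\{1,\frac{a+1}2\Big\}\quad\text{and}\quad\min\Big\{2,\frac{2(a+1)}3\Big\}.
$$
Checking the cases $J=0$, $J=1$, and $J\ge2$ shows that these are the smallest exponents among brackets of depth at least $1$ and at least $2$, respectively. The first value is therefore $\sigma_\gamma$ for every non-admissible $C^1$ curve of the unicycle and of the underwater vehicle in~\cite{GZ19}.

For the car, $f_1=(\cos x_4,\sin x_4,0,\tan x_3)^\top$, $f_2=(0,0,1,0)^\top$, and $|x_3|<\pi/2$. The second value applies to every $C^1$ curve along which the rear wheel has non-zero lateral velocity at some time. For $p=3$, the cost has order $\rho^{-5/3}$ if $q=2$ and $\rho^{-2}$ if $q=\infty$. Hence controls whose peak value is comparable to their mean-square value cannot have the optimal order for $p=3$, $q=2$.

\subsection{Triangular matrix system}
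Consider $\dot X=X\sum_{i=1}^ru_iE_{i,i+1}$ on the unipotent upper triangular matrices of size $r+1$, where $E_{i,j}$ are the matrix units. Let $\gamma(t)={\rm Id}+tE_{1,r+1}$. Every bracketing of $E_{1,2},\dots,E_{r,r+1}$ in this order equals $E_{1,r+1}$, and the Lie algebra is graded by degree. Thus $\sigma_\gamma$ is the smallest exponent of a formal bracket of degree $r$.

For $r=2^k$, the balanced bracket is optimal by Lemma~\ref{lem_comb}(i), and
$$
\sigma_\gamma=a+1-\frac{a+1-J}{2^{k-J}}\quad(a\le k),\qquad \sigma_\gamma=k\quad(a\ge k).
$$
The slope changes at each of the points $a=1,\dots,k$.

For $r=7$ and $1<a<2$, the best cut in~\eqref{blocks} has blocks of degrees $2,2,3$. Its weight is $2\tau_1+3\tau_0$, which gives
$$
\sigma_\gamma=\frac{(a+1)(4a+2)}{5a+2}.
$$
This weight is smaller than both $7\tau_0$ and $4\tau_1$, the values obtained by using only one of the two amplitudes. The control generates one factor of the bracket by a few large loops and the other by many small ones.

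\subsection{Free nilpotent system}\label{sec_free}
Take $p=3$, $q=2$, and the left-invariant system on the free nilpotent group of step $6$ with generators $X,Y$. Put
$$
Z=[X,Y],\qquad v=[Z,[X,[X,Z]]],\qquad v'=[[X,Z],[Y,Z]].
$$
The vectors $v$ and $v+v'$ belong to exactly the same spaces $\Delta_j^i$. Indeed, these spaces are graded by the bidegree in $(X,Y)$, which is $(4,2)$ for $v\ne0$ and $(3,3)$ for $v'$. The bracket $v'$ has $(d_0,d_1,d_2,d_3)=(6,4,2,1)$, and no non-zero bracket of bidegree $(4,2)$ has a smaller value of any $d_j$. So $v\in\Delta_j^i$ implies $v'\in\Delta^i_j$.

Here $\tau_0=2/5$ and $\tau_1=2/3$. By~\eqref{blocks}, a bracket of degree $6$ has weight $12/5$ unless it can be cut into blocks of degrees $2,2,2$ or $2,4$. Brackets of the first kind vanish, since $[Z,Z]=0$. The non-zero ones of the second kind have weight $34/15$. Their span contains $v$ but not $v'$, as the Hall basis shows~\cite{Reu93}. Theorem~\ref{main} gives the costs
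$$
\rho^{-35/17}\ \text{ for }\gamma(t)=\exp(tv),\qquad \rho^{-25/12}\ \text{ for }\gamma(t)=\exp(t(v+v')),
$$
up to constant factors. Thus the tracking cost distinguishes two directions that none of the flags $\Delta_j^i$ distinguishes.

\section{CONCLUSIONS AND FUTURE WORK}
Under constant rank assumptions, the recursion~\eqref{mu} gives the order of the tracking cost for all $1\le p<\infty$ and $1\le q\le\infty$, and the feedback~\eqref{h} attains the worst-case order. The leading constants are not determined here. If one of $\Delta_0,\dots,\Delta_J$ changes rank, Theorem~\ref{feedback}(a) remains valid, but we do not claim that its exponent is optimal. That case and systems with drift remain to be studied.

\appendix
\section{Proofs of the main results}
\subsection{Properties of the weights}
\begin{lemma}\label{lem_comb}
The following hold for $0\le j\le J$.
\begin{enumerate}
\item[\rm(i)] $\mu_j([b,c])\le\mu_j(b)+\mu_j(c)$ and $2^{-j}\tau_jd(b)\le\mu_j(b)\le\tau_jd_j(b)$.
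\item[\rm(ii)] $\mu_j(b)\ge\tau_j$, and $\mu_j(b)\ge\min\{1,(\ell(b)-j+1)\tau_j\}$ if $\ell(b)\ge j$.
\item[\rm(iii)] If $\ell(b)>j$, then $d_{j+1}(b)\le d_j(b)-1$. If also $j<J$, then $\tau_{j+1}\le\mu_{j+1}(b)\le\mu_j(b)$.
\end{enumerate}
\end{lemma}
\emph{Proof.} We use induction on $j$ and, for fixed $j$, on the degree. Subadditivity and the upper bound in~(i) follow from~\eqref{mu}. The lower bound follows from $d(b)\le2^{\ell(b)}$ and $\tau_j\le2\tau_{j-1}$.

Statement~(ii) is clear if $j=0$ or $\ell(b)\le j$. Otherwise put $k=\ell(b)-j+1$. One factor of $b$ has depth $\ell(b)-1$, so
$$
\mu_j(b')+\mu_j(b'')\ge\min\{1,(k-1)\tau_j\}+\tau_j\ge\min\{1,k\tau_j\}.
$$
Moreover,
$$
\mu_{j-1}(b)\ge\min\Big\{1,\frac{k+1}{a+2-j}\Big\}\ge\min\Big\{1,\frac k{a+1-j}\Big\}.
$$
This proves~(ii), since $\tau_j\le1$.

For~(iii), first let $\ell(b)=j+1$. Then $d_j(b)=2$ and $d_{j+1}(b)=1$. If $j<J$, then also $\mu_j(b)\ge\min\{1,2\tau_j\}\ge\tau_{j+1}=\mu_{j+1}(b)$. For $\ell(b)>j+1$, the first inequality follows by induction, and the others from~\eqref{mu} and~(ii).\eop

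If $\ell(b)>J$ and $a>0$, then (ii) gives $\mu_J(b)\ge1$, so $\sigma(b)\ge a>J$. If $\ell(b)>J$ and $a=0$, then $\sigma(b)\ge1/2>J$. The finiteness assertion of Section~1.2 follows from~(i).

\subsection{Proof of Proposition~\ref{step}}
We first justify~\eqref{prod}. By the Chow--Rashevskii theorem, the free nilpotent Lie group of step $N$ on generators $A,B$ is generated by $\exp(\mathbb RA)$ and $\exp(\mathbb RB)$. Hence
$$
\exp[A,B]=\exp(\alpha_1A)\exp(\beta_1B)\cdots\exp(\alpha_MA)\exp(\beta_MB)
$$
in the free associative algebra modulo terms of degree greater than $N$. Substituting the differential operators $s_1X$ and $s_2Y$ shows that the two maps in~\eqref{prod} have the same Taylor polynomial of degree $N$ in $(s_1,s_2)$.

Call $\sum_k|\vartheta_k|R_k^a$ the \emph{cost} of a program. Call a program \emph{localized} if, during each move, the state is within $O(R_k)$ of the initial point of the program. All estimates below are uniform on compact subsets of $\Omega$, and each induction hypothesis is applied on a slightly larger compact set.

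Let $\ell(b)\le J$ and $|\vartheta|\lesssim R$. We claim that $\mathcal O(b,\vartheta,R)$ is localized, has cost $O(R^{a+1-\ell(b)})$, and ends at $e^{\vartheta f_b}(x)+O(R^{N-\ell(b)})$. This is clear for letters. For $b=[b',b'']$, one repetition consists of a bounded number of programs of depth at most $\ell(b)-1$. By induction and~\eqref{prod}, it has cost $O(R^{a+2-\ell(b)})$, and its endpoint map differs from $e^{(\vartheta/k)f_b}$ by $O(R^{N-\ell(b)+1})$. The latter map has local Lipschitz constant $1+O(R^2)$. The error accumulated over at most $k=\lceil1/R\rceil$ repetitions is therefore $O(R^{N-\ell(b)})$. Since $N>J$, each repetition starts within $O(R)$ of $x$, and the claim follows.

Next let $|\vartheta|\lesssim C^{\mu_j(b)}$. We claim that $\mathcal P_j(b,\vartheta,C)$ is localized, has labels among $C^{\tau_0},\dots,C^{\tau_j}$, has cost $O(C)$, and ends at
$$
e^{\vartheta f_b}(x)+O(C^{\tau_0(N-J)}).
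$$
In case~1 this follows from the previous claim and $(C^{\tau_j})^{a+1-j}=C$. In case~2 it follows by induction on $j$. In case~3 we have $|s_2|\lesssim C^{\mu_j(b'')}$, so induction on the degree applies to each of the boundedly many factors. Each factor has net displacement $O(C^{\tau_j})$, and all labels are at least $C^{\tau_j}$. The concatenation is therefore localized, and~\eqref{prod} gives its endpoint.

For $b\in S$, take $j=\min\{\ell(b),J\}$ and $C=\varepsilon^{1/\mu(b)}=\varepsilon^{a+1-\sigma(b)}$. By the choice of $N$, the endpoint is $x+\theta_bf_b(x)+O(\varepsilon^2)$. The labels lie in $[\varepsilon,\varepsilon^\kappa]$ with $\kappa=\min_{b\in S}\tau_0/\mu(b)$. The concatenation over $b\in S$ is thus localized and has cost $O(\varepsilon^{a+1-s})$. This gives the endpoint estimate, the uniform estimate, and $U\lesssim\varepsilon^{-s}$.

Finally, \eqref{cont} and~\eqref{time} give $\|u\|_{q,I}=U$, also for $q=\infty$. After the last move the state is within $O(\varepsilon)$ of $x^0$, so
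$$
\int_0^\varepsilon|x-x^0|^pdt\lesssim\sum_kT_kR_k^p+\varepsilon^{p+1}\le2\varepsilon^{p+1}.
$$
This proves the proposition.\eop

\subsection{A lower bound for the weighted length}
The next lemma is a weighted version of the standard construction of privileged coordinates; its proof follows~\cite{Bel96}. Vector fields act as derivations. The weight of a product $f_{b_1}\cdots f_{b_k}$ is $\sum_i\mu_J(b_i)$.

\begin{lemma}\label{lem_psi}
Let $\omega$ be a unit covector with $\omega(f_b(\xi))=0$ whenever $\mu_J(b)<w$. There is a smooth function $\psi$ near $\xi$ such that $d\psi(\xi)=\omega$ and $D\psi(\xi)=0$ for every non-empty product $D$ of weight less than $w$. If all $G_s$ have constant dimensions near $\xi_0$, then the size of the domain of $\psi$ and the bounds on its derivatives are uniform in $\omega$ and in $\xi$ near $\xi_0$.
\end{lemma}
\emph{Proof.} Going through the brackets in order of increasing $\mu_J$, select fields $Y_i=f_{c_i}$, $i=1,\dots,n$, that form a basis at $\xi$. Each $f_b(\xi)$ is then a combination of the $Y_i(\xi)$ with $\mu_J(c_i)\le\mu_J(b)$. In the coordinates $\eta\mapsto e^{\eta_nY_n}\circ\dots\circ e^{\eta_1Y_1}(\xi)$, we have
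$$
\partial_\eta^\alpha\varphi(0)=Y_1^{\alpha_1}\cdots Y_n^{\alpha_n}\varphi(\xi).
$$
Put $\psi=\sum_i\omega(Y_i(\xi))\eta_i$. Then $d\psi(\xi)=\omega$, and the ordered products above annihilate $\psi$ at $\xi$ if they have at least two factors.

We prove $D\psi(\xi)=0$ by induction on the number $k$ of factors. The case $k=1$ is the hypothesis. For $k\ge2$, exchanging adjacent factors changes $D$ by a product with $k-1$ factors and no larger weight. So $D\psi(\xi)$ does not depend on the order of the factors. The leftmost factor enters only through its value at $\xi$, and can be replaced by a constant combination of fields $Y_i$ of no larger weight. Bring each factor to the left in turn, replace it, and finally order the factors. This expresses $D\psi(\xi)$ through ordered products with $k$ factors, so it vanishes.

Under the constant rank assumption, the same $Y_i$ serve for all $\xi$ near $\xi_0$, which gives uniformity.\eop

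\begin{lemma}\label{lem_key}
Let $\Delta_0,\dots,\Delta_J$ have constant dimensions near $\xi$, and let $L\ge1$. Let $s>0$ be the exponent of some bracket, and let $\omega$ be a unit covector with $\omega(f_b(\xi))=0$ whenever $\sigma(b)<s$. There are $\delta,\rho_0>0$ such that, for $0<\rho<\rho_0$, every solution of~\eqref{Sigma} with
\begin{equation}\label{ends}
|x(t')-\xi|\le L\rho,\quad |x(t'')-\xi|\le L\rho,\quad |\omega(x(t'')-x(t'))|\ge\rho
\end{equation}
satisfies
$$
\int_{t'}^{t''}(|x-\xi|+\rho)^a|u|\,dt\ge\delta\rho^{a+1-s}.
$$
If all the spaces $G_{s'}$ have constant dimensions near $\xi_0$, then $\delta,\rho_0$ can be chosen independently of $\omega$ and of $\xi$ near $\xi_0$.
\end{lemma}
\emph{Proof.} Put $R(t)=|x(t)-\xi|+\rho$, and suppose that
\begin{equation}\label{budget}
\int_{t'}^{t''}R^a|u|\,dt\le C:=\delta\rho^{a+1-s},\qquad 0<\delta<1.
\end{equation}
The implied constants below do not depend on $\delta$, provided that $\rho$ is small enough in terms of $\delta$. As long as $x$ stays in a fixed compact neighborhood of $\xi$, we have $|\frac d{dt}R^{a+1}|\lesssim R^a|u|$. By continuity, for small $\rho$ the solution does not leave this neighborhood, and
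\begin{equation}\label{Rmax}
R(t)\lesssim\rho+C^{\tau_0}.
\end{equation}
We shall remove the motions along $\Delta_0,\dots,\Delta_J$ one after another and estimate the velocity of what remains.

\medskip
\emph{Step 1: coordinates.} For $j=0,\dots,J$, choose brackets $Z_1^j,\dots,Z^j_{n_j}$ of depth $j$ that complete the frame of $\Delta_{j-1}$ to a frame of $\Delta_j$ near $\xi$. Here $\Delta_{-1}=0$, and $n_j=0$ is allowed. Put
$$
\Phi_j(y)=e^{y_1Z_1^j}\circ\dots\circ e^{y_{n_j}Z^j_{n_j}},\qquad y\in\mathbb R^{n_j}.
$$
Let $V$ be a complement of $\Delta_J(\xi)$. By the inverse function theorem, the relations
$$
x=z_0,\qquad z_j=\Phi_j(y^j)(z_{j+1})\quad(0\le j\le J),\qquad z_{J+1}\in\xi+V
$$
define coordinates $(y^0,\dots,y^J,z_{J+1})$ near $\xi$, and
$$
|y^j|\lesssim|x-\xi|,\qquad |z_j-\xi|\lesssim|x-\xi|.
$$
The point $z_{j+1}$ ranges over the submanifold $M_{j+1}=\{y^0=0,\dots,y^j=0\}$. In a small neighborhood of $\xi$, its tangent spaces are uniformly complementary to $\Delta_j$.

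\medskip
\emph{Step 2: removing one level.} Let $W$ be a non-negative function of brackets. We say that $\dot z_j$ is \emph{dominated by} $W$ at a given time if
$$
\dot z_j=\sum_bc_bf_b(z_j),\qquad |c_b|\lesssim W(b),
$$
where $b$ runs over a finite set independent of the time, the solution, $\rho$, and $\delta$.

Let $g$ be either $d_j$ or $\mu_j/\tau_j$. In both cases $g$ is subadditive, $1\le g\le d$, and $g=1$ on brackets of depth at most $j$. Put $g_*=\inf\{g(b):\ell(b)>j\}$.

\emph{Claim. Suppose that $0<r\le1$, $|y^j|\lesssim r$, and $\dot z_j$ is dominated by $\lambda r^{g(b)}$. Then $|\dot y^j|\lesssim\lambda r$, and $\dot z_{j+1}$ is dominated by $\lambda r^{\max\{g(b),g_*\}}$.}

Since $y^j$ is a smooth function of $z_j$, we have $|\dot y^j|\lesssim|\dot z_j|\lesssim\lambda r$. Differentiating $z_j=\Phi_j(y^j)(z_{j+1})$ gives
\begin{equation}\label{pull}
\dot z_{j+1}=\sum_bc_b\,(\Phi_j(y^j)^*f_b)(z_{j+1})-\sum_i\dot y^j_i\,(\Psi_i^*Z_i^j)(z_{j+1}).
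\end{equation}
Here the star denotes pull-back, and $\Psi_i$ is the composition of the factors of $\Phi_j(y^j)$ with indices greater than $i$.

Recall that $\frac d{dy}(e^{yZ})^*f=(e^{yZ})^*[Z,f]$. Hence the Taylor expansion of $\Phi_j(y)^*f_b$ in $y$ consists of constant multiples of $y^\alpha f_c$, where $c$ is obtained from $b$ by $|\alpha|$ bracketings with elements of depth $j$. Since $g(c)\le g(b)+|\alpha|$, such a term enters~\eqref{pull} with a coefficient $O(\lambda r^{g(c)})$. The same holds for the second sum. Fix a frame of $\mathbb R^n$ near $\xi$ that consists of brackets of degree at most $N_0$, and expand to order $N_0$. The remainder is $O(\lambda r^{N_0})$, and we express it in this frame. Thus $\dot z_{j+1}$ is dominated by $\lambda r^{g(b)}$.

Split this representation as $v'+v''$, where $v'$ collects the brackets of depth at most $j$. Then $|v''|\lesssim\lambda r^{g_*}$. Since $v'\in\Delta_j(z_{j+1})$ and $v'+v''$ is tangent to $M_{j+1}$, we get $|v'|\lesssim|v''|$. Expressing $v'$ in the frame of $\Delta_j$ proves the Claim. All these operations preserve measurability of the coefficients in time.

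\medskip
\emph{Step 3: estimates in terms of $R(t)$.} We show that, for $0\le j\le J$ and almost all $t$,
\begin{align}
&\dot z_j\ \text{ is dominated by }\ |u|R^{j-1+d_j(b)},\label{A}\\
&\dot z_{j+1}\ \text{ is dominated by }\ |u|R^{j-1+\max\{d_j(b),2\}}.\label{B}
\end{align}
For $j=0$, \eqref{A} is equation~\eqref{Sigma}. The Claim with $r=R$, $g=d_j$, and $\lambda=|u|R^{j-1}$ shows that~\eqref{A} implies~\eqref{B}. By Lemma~\ref{lem_comb}(iii),
\begin{equation}\label{dd}
\max\{d_j(b),2\}\ge d_{j+1}(b)+1,
\end{equation}
so~\eqref{B} implies~\eqref{A} for $j+1$. In particular,
\begin{equation}\label{speed}
|\dot z_j|+|\dot y^j|\lesssim R^j|u|,\qquad 0\le j\le J.
\end{equation}

This settles the case $s\le J$. Then $s=j$ is an integer, and $\omega$ annihilates $\Delta_{j-1}(\xi)$. Hence $\omega(x-z_j)=O(\rho^2)$ at $t'$ and $t''$. Since $R\ge\rho$ and $j\le a$, relations \eqref{ends}, \eqref{budget}, and~\eqref{speed} give
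$$
\rho\lesssim\rho^{j-a}C+\rho^2=\delta\rho+\rho^2.
$$
This is impossible for small $\delta$ and $\rho$.

\medskip
\emph{Step 4: estimates in terms of $C$.} From now on $s>J$. Put
$$
w=\frac1{a+1-s}>\tau_J,\qquad r_j=C^{\tau_j},\qquad \Lambda(t)=\frac{R^a|u|}C.
$$
Then $\int\Lambda\,dt\le1$, $C^w=\delta^w\rho$, and $r_0>\dots>r_J\ge\rho$ for small $\rho$. By~\eqref{Rmax}, $R\lesssim r_0$. By~\eqref{speed} and $|y^j|\lesssim R$,
$$
\Big|\frac d{dt}|y^j|^{a+1-j}\Big|\lesssim R^a|u|.
$$
Integrating from $t'$, we obtain
\begin{equation}\label{amp}
|y^j(t)|\lesssim r_j,\qquad 0\le j\le J.
\end{equation}

We now prove that, for almost all $t$,
\begin{equation}\label{final}
\dot z_{J+1}\ \text{ is dominated by }\ \Lambda C^{\mu_J(b)}.
\end{equation}
Fix $t$. Let $j$ be the largest index in $\{1,\dots,J\}$ with $R(t)\le r_j$, and let $j=0$ if there is none. Then $R\lesssim r_j$, and $R>r_{j+1}$ if $j<J$. With $k=\max\{d_j(b),2\}$, the bound in~\eqref{B} is
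\begin{equation}\label{power}
\Lambda\,CR^{j-1-a+k}.
\end{equation}
For fixed $\Lambda$, this expression equals $\Lambda C^{k\tau_j}$ at $R=r_j$. If $j<J$, it equals $\Lambda C^{(k-1)\tau_{j+1}}$ at $R=r_{j+1}$.

If $j=J$, the power of $R$ in~\eqref{power} is non-negative, because $a\le J+1$. Since $\mu_J(b)\le k\tau_J$, we get~\eqref{final}.

If $j<J$, monotonicity in $R$ bounds~\eqref{power} by a constant times the larger of the two values above. Moreover,
$$
\mu_{j+1}(b)\le\min\{k\tau_j,\ (k-1)\tau_{j+1}\}.
$$
The second bound here follows from Lemma~\ref{lem_comb}(i) and~\eqref{dd}. The first follows from Lemma~\ref{lem_comb}(i),(iii) if $\ell(b)>j$, and from $\tau_{j+1}\le2\tau_j$ otherwise. Hence $\dot z_{j+1}$ is dominated by $\Lambda C^{\mu_{j+1}(b)}$.

Suppose that $\dot z_l$ is dominated by $\Lambda C^{\mu_l(b)}$ for some $l\in\{j+1,\dots,J\}$. By~\eqref{amp}, the Claim applies at level $l$ with $r=r_l$, $g=\mu_l/\tau_l$, and $\lambda=\Lambda$. For $l=J$ it gives~\eqref{final}. For $l<J$, Lemma~\ref{lem_comb}(iii) gives
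$$
\tau_lg_*\ge\tau_{l+1},\qquad \max\{\mu_l(b),\tau_{l+1}\}\ge\mu_{l+1}(b),
$$
so $\dot z_{l+1}$ is dominated by $\Lambda C^{\mu_{l+1}(b)}$. Induction on $l$ proves~\eqref{final}.

\medskip
\emph{Step 5: conclusion.} Write $z=z_{J+1}$. By~\eqref{final},
$$
\dot z=\sum_bc_b(t)f_b(z),\qquad \int_{t'}^{t''}|c_b|\,dt\lesssim C^{\mu_J(b)}.
$$
The inequality $\mu_J(b)<w$ implies $\sigma(b)<s$, so Lemma~\ref{lem_psi} provides a function $\psi$. We claim that every product $D$ of weight $v<w$, including the empty one, satisfies
\begin{equation}\label{CF}
\sup_t|D\psi(z(t))-D\psi(z(t'))|\lesssim C^{w-v}+\rho C^{\tau_J}.
\end{equation}
There are finitely many such products, and we use descending induction on the number of factors. We have $\frac d{dt}D\psi(z)=\sum_bc_b\,f_bD\psi(z)$. If $v+\mu_J(b)\ge w$, the integral of the term with index $b$ is $O(C^{\mu_J(b)})=O(C^{w-v})$. Otherwise $f_bD\psi(\xi)=0$. Then $|z(t')-\xi|\lesssim\rho$ and the induction hypothesis give
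$$
|f_bD\psi(z(t))|\lesssim\rho+C^{w-v-\mu_J(b)}.
$$
Multiplying by $|c_b|$ and integrating proves~\eqref{CF}.

Since $\omega$ annihilates $\Delta_J(\xi)$, we have $\omega(x-\xi)=\psi(z)-\psi(\xi)+O(\rho^2)$ at $t'$ and $t''$. Now~\eqref{ends} and~\eqref{CF} for the empty product give
$$
\rho\lesssim\delta^w\rho+\rho C^{\tau_J}+\rho^2.
$$
This is impossible if first $\delta$ and then $\rho$ is chosen small.

The frames $Z^j_i$ and the space $V$ can be kept fixed for $\xi$ near $\xi_0$. Together with Lemma~\ref{lem_psi}, this gives the asserted uniformity.\eop

\subsection{Proof of Theorem~\ref{main}}
\emph{Upper bound.} Take $S=\{b:\sigma(b)\le\sigma_\gamma\}$. The matrix $\mathcal F$ has constant rank along $\gamma$, so $\dot\gamma=\mathcal F(\gamma)v$ with the continuous function $v=\mathcal F^+(\gamma)\dot\gamma$. Let $T/\varepsilon$ be an integer. Start at $x(0)=\gamma(0)$ and apply $u^{\varepsilon,\theta^i}$ on $I_i$, where $\theta^i=\int_{I_i}v\,dt$. While $x(t_i)$ remains in a compact neighborhood of the curve, Proposition~\ref{step} gives the first of the relations
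\begin{align*}
x(t_{i+1})&=x(t_i)+\mathcal F(x(t_i))\theta^i+O(\varepsilon^2),\\
\gamma(t_{i+1})&=\gamma(t_i)+\mathcal F(\gamma(t_i))\theta^i+O(\varepsilon^2).
\end{align*}
The second follows by integrating $\dot\gamma$. The discrete Gronwall inequality yields $|x(t_i)-\gamma(t_i)|\lesssim\varepsilon$ for all $t_i\le T$. By Proposition~\ref{step}, $\|x-\gamma\|_{p,[0,T]}\lesssim\varepsilon$ and $\|u\|_{q,[0,T]}\lesssim\varepsilon^{-\sigma_\gamma}$. It remains to take $\varepsilon$ comparable to a small fixed multiple of $\rho$.

\emph{Lower bound.} Let $\|x-\gamma\|_{p,[0,T]}\le\rho$. If $\sigma_\gamma=0$, fix two small disjoint closed balls in $\Omega$ centered on the curve. For small $\rho$ the solution visits both, so $\int|u|\,dt$ is bounded below by a positive constant.

Let $s=\sigma_\gamma>0$ and $H(x)={\rm span}\{f_b(x):\sigma(b)<s\}$. This is one of the spaces $G_{s'}$ with $s'<s$, so $\dot\gamma(t_*)\notin H(\gamma(t_*))$ for some $t_*$. Choose a short interval $I\ni t_*$, a constant $c_0>0$, and unit covectors $\omega_t$ annihilating $H(\gamma(t))$ such that
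$$
\omega_t(\dot\gamma(\tilde t))\ge c_0\quad\text{for all }t,\tilde t\in I.
$$
We take $I$ so short that Lemma~\ref{lem_key} is uniform over $\xi\in\gamma(I)$.

By Chebyshev's inequality, there is $K_1\ge1$, independent of $\rho$ and $x$, such that the set $B=\{t:|x(t)-\gamma(t)|>K_1\rho\}$ has measure at most $|I|/12$. Put $K_2=(2K_1+1)/c_0$, and place in $I$ as many consecutive windows of length $3K_2\rho$ as possible. Call a window good if its first and last thirds contain times $t',t''\notin B$. Every other window meets $B$ in measure at least $K_2\rho$. Hence there are at least $|I|/(4K_2\rho)-1$ good windows.

In a good window, take $\xi=\gamma(t')$ and $\omega=\omega_{t'}$. Then
$$
|\omega(x(t'')-x(t'))|\ge c_0K_2\rho-2K_1\rho=\rho,
$$
so~\eqref{ends} holds with $L=K_1+3K_2\max|\dot\gamma|$. Also $|x-\xi|+\rho\lesssim|x-\gamma|+\rho$ on the window. Summing the bounds of Lemma~\ref{lem_key} and applying H\"older's inequality with $a=p(1-1/q)$, we obtain
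$$
\rho^{a-s}\lesssim\int_0^T(|x-\gamma|+\rho)^a|u|\,dt\le T(2\rho)^a\|u\|_{q,[0,T]}.
$$
This proves Theorem~\ref{main}.\eop

\subsection{Proof of Theorem~\ref{feedback}}
(a) Choose $\delta>0$ such that the closed $\delta$-neighborhood $Q'$ of $Q$ lies in $\Omega$ and $\mathcal F$ has rank $n$ on $Q'$. For $x\in Q'$, the vector $\theta$ in~\eqref{h} is $O(\varepsilon)$. Put $e_i=\gamma(t_i)-x(t_i)$. If $|e_i|\le\delta$, Proposition~\ref{step} gives $x(t_{i+1})=x(t_i)+{\rm sat}(e_i)+O(\varepsilon^2)$. For small $\varepsilon$, it follows that
$$
|e_{i+1}|\le\max\{|e_i|-3\nu\varepsilon,0\}+\nu\varepsilon+O(\varepsilon^2)\le\max\{|e_i|-\nu\varepsilon,\ 2\nu\varepsilon\}.
$$
If $2\nu\varepsilon\le\delta$, induction gives $|e_i|\le\max\{|e_0|-\nu t_i,2\nu\varepsilon\}\le\delta$ for all $i$. The three estimates now follow from Proposition~\ref{step} and from $|\gamma(t)-\gamma(t_i)|\le\nu\varepsilon$ on $I_i$. Decrease $\hat\varepsilon$ so that $K\hat\varepsilon^\kappa<\delta/2$. The distance from $x(t)$ to the stated ball is bounded and vanishes for $t\ge\delta/\nu$, which implies exponential stability.

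(b) Since $m<n$, we have $\sigma_Q>0$. By the definition of $\sigma_Q$, there are $\xi\in Q$ and a unit covector $\omega$ that annihilates all $f_b(\xi)$ with $\sigma(b)<\sigma_Q$. As $Q$ is convex and has interior points, it contains a segment issuing from $\xi$ in a unit direction $v$ with $\omega(v)\ne0$.

Put $I=[0,T]$ and $c_0=\nu|\omega(v)|$, and define $K_1$, $K_2$, and the windows as in the preceding proof. Let $\gamma$ start at $\xi$ and move along the segment with speed $\nu$, reversing its direction at the end of each window. It stays within $3K_2\nu\rho$ of $\xi$, and hence in $Q$ for small $\rho$. In every good window, \eqref{ends} holds with this fixed pair $(\xi,\omega)$ and $L=K_1+3K_2\nu$. Thus only the first assertion of Lemma~\ref{lem_key} is needed. The same summation gives $E(\gamma,\rho)\ge c\rho^{-\sigma_Q}$.\eop

\end{document}
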